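# Segmentation of dynamic volumes into connected regions: Low-degree complexity up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic contrast enhanced (DCE) sequences are segmented so that noisy time curves can be averaged over homogeneous regions. Spatial connectivity is expected to help when single voxels are too noisy to be compared. We determine, up to logarithmic factors, the worst-case polynomial degree needed to obtain this help in a volume.

Each of $N$ voxels is observed at $n$ times in standard Gaussian noise. The regions carry independent isotropic Gaussian curves of mean energy $\Delta^2$, and we set $\tau=n/\Delta^4$. The grid is either a volume with at least two slices and 6 neighbors per voxel, or a single image with 8 neighbors. Its slices have sides at least $2m$.

We construct a random partition of the whole grid whose regions, with high probability, are all connected and of size comparable to $m$. Suppose that $\Delta^2\gtrsim\log^2N$ and $\log^{12}N\lesssim\tau\lesssim m/\log N$. Then polynomials of degree up to order $\tau/\log^{12}N$ recover a vanishing share of a region. They also denoise no better than the pooling of $O(\log^6N)$ voxels. Conversely, degree $O(\tau\log^2N)$ suffices, and a seed search recovers the partition exactly in time $nN^{O(\tau)}$. The lower bound rests on a resampling expansion for partitions with dependent labels.

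## 1 Introduction

### 1.1 Context

A DCE sequence attaches a time curve to each voxel. Individual curves are too noisy for perfusion analysis, so they are averaged over regions, which must first be found.

The HiSET method of [Liu, 2017] starts from single voxels. It merges neighbors whose curves pass an equivalence test, and then merges distant clusters. The thesis applies it to slices, and also to volumes with 6 neighbors per voxel. Its recovery statement concerns a fixed separation margin and a large number of acquisition times. Its Section 3.3.3 points out that this analysis leaves the benefit of the spatial step unexplained.

### 1.2 Issue: pooling before the regions are known

Suppose that distinct curves are at squared distance of order $\Delta^2$. The squared distance between two observed curves fluctuates by $\sqrt n$. Tests between single voxels therefore lose their power when $\Delta^2\ll\sqrt n$.

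Comparing a voxel with the average of $s$ voxels from one region reduces the relevant fluctuation to $\sqrt{n/s}$. The number of voxels that must be pooled is thus about

$$\tau=n/\Delta^4 .$$

A region of size $m\gg\tau$ contains enough voxels, but we do not know which ones they are. Connectivity restricts the possibilities. So does the fact that the regions fill the volume, since a voxel used by one region is unavailable to the others. The question is whether these two constraints allow a fast procedure to start pooling.

### 1.3 Statistical core

We answer this question for polynomial estimators, a standard restricted model of computation. In this model, degree $D$ stands for a running time of about $e^{D}$, up to logarithmic factors in the exponent.

For Gaussian curves with $\Delta^2\gtrsim\log^2N$, on the grids described in the abstract, the worst case over connected regions of size about $m$ is as follows.

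| Range, up to logarithms | Result |
|---|---|
| $\tau\lesssim1$ | Exact recovery takes polynomial time. |
| $1\ll\tau\ll m$ | The least successful degree is $\tau$, up to logarithms. Exact recovery is possible in time $nN^{O(\tau)}$. |
| $\tau\gtrsim m$ | Exact recovery is impossible. |

Polylogarithmic degree therefore fails essentially where voxel-by-voxel tests fail. This is so although every voxel lies in a large connected region and the statistical limit on $\Delta^2$ can be lower by a factor of about $\sqrt m$.

Two restrictions apply. A degree bound is evidence of computational hardness, and not a proof against all algorithms [Zadik et al., 2022]. Also, our construction needs regions that cross, so the lower bound does not cover a single slice with 4 neighbors.

### 1.4 Reading guide

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bound, which is the main result. Section 5 gives the matching upper bounds and the statistical limit. Section 6 interprets the results.

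## 2 Previous state of the art

### 2.1 Clustering without spatial information

The closest result is that of [Even et al., 2024], for independent uniform labels. With at least $\sqrt N$ clusters and $n\ge N$, it excludes degrees up to order $\tau^{1/12}$. The same paper shows that the statistical threshold for exact recovery of balanced clusters of size $m$ is

$$\Delta^2\asymp\log N+\sqrt{n\log N/m}.$$

Extensions to other latent models and to lower dimensions appear in [Even et al., 2025] and [Carpentier and Verzelen, 2026]. Independent labels produce scattered clusters, so these lower bounds do not apply once connectivity is promised.

### 2.2 Clustering with spatial information

In several spatial problems, efficient procedures are statistically optimal. Examples are scalar piecewise constant signals on graphs [Fan and Guan, 2018] and two-state hidden Markov models [Kaddouri and Ndaoud, 2026].

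On the negative side, [Hillebrand et al., 2026] prove worst-case hardness of a connected clustering objective. [Wang et al., 2023] give evidence of hardness for one principal component supported on a path in a layered graph, or on a subtree. Neither result treats noisy recovery of a lattice filled with connected regions.

### 2.3 Discussion

We borrow the following tools.

- The cumulant bound for polynomial estimation is due to [Schramm and Wein, 2022]. Integrating out the curves conditionally on the partition follows [Even et al., 2025].
- Our random paths adapt the multiscale walks of [Benjamini et al., 1998] and [Häggström and Mossel, 1998]. Such walks were used for detection by [Arias-Castro et al., 2008].
- Trading time for signal by enumerating seeds is familiar from sparse PCA [Ding et al., 2024].

Sharp degree dependence for several models with independent latent variables was obtained by [Sohn and Wein, 2025].

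There are two new ingredients. The first is a space-filling connected partition driven by independent paths. The second is a resampling expansion, in the spirit of Stein's method and cluster expansions, which bounds its cumulants with only one factorial. This is what yields $\tau$, and not a small power of $\tau$.

## 3 Statistical model and objective

In this section, we fix the observations and the risk.

The landscape $\mathcal X$ is a graph with $N\ge3$ voxels and maximum degree at most 26. It is partitioned into clusters. We write $C(x)$ for the cluster of $x$ and

$$S_{xy}=\mathbf 1\{C(x)=C(y)\}.$$

Each cluster $C$ has a curve $\mu_C\in\mathbf R^n$, and $i^x=\mu_{C(x)}$.

**Assumption 1** *We observe $I^x=i^x+\eta^x$ for $x\in\mathcal X$. The $\eta^x$ are independent $\mathcal N(0,\mathrm{Id}_n)$ vectors, independent of the partition and the curves.*

This is the variance-stabilized model of [Liu, 2017], and it is in force throughout. All our results on estimation, except Theorem 3, also use the next assumption.

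**Assumption 2** *Given the partition, the curves are independent $\mathcal N(0,\rho\,\mathrm{Id}_n)$ vectors, where $\rho=\Delta^2/n$.*

The objective is to find the cluster of a given voxel $o$, and to estimate its curve. For the first task, the relative risk at degree $D$ is

$$R_D(o)=\inf_{(f_y)}\ \frac{\sum_{y\in\mathcal X}\mathbf E\,(f_y(I)-S_{oy})^2}{\mathbf E\,|C(o)|}.$$

The $f_y$ range over polynomials of degree at most $D$ in all the observations. The zero estimator has relative risk 1.

We write $c_0$ for a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 4 Failure of low degrees

In this section, we construct the hard partition and bound what polynomials can learn from it.

**Definition 1** *A landscape is "$m$-crossable" if its slices have sides at least $2m$ and it is one of the following:*

1. *a box of $\mathbf Z^3$ with at least two slices and the 6-neighborhood;*
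2. *a rectangle of $\mathbf Z^2$ with the 8-neighborhood.*

**Theorem 1 - Low degrees fail -** *Let $\mathcal X$ be $m$-crossable, with $m\ge c_0\log N$. There is a random partition, whose law depends only on $\mathcal X$ and $m$, with the following properties.*

*(i) With probability at least $1-2N^{-2}$, every cluster is connected and has between $m$ and $384m$ voxels.*

*(ii) Under Assumption 2, suppose that $\Delta\ge1$ and $D\le\tau/(c_0\log^{12}N)$. Then for every voxel $o$, every time $j$, and all polynomials $f_y,f$ of degree at most $D$,*

$$\sum_y\mathbf E\,(f_y(I)-S_{oy})^2\ \ge\ \mathbf E|C(o)|-c_0\log^6N, \tag{4.1}$$

$$\mathbf E\,(f(I)-i^o_j)^2\ \ge\ \rho-c_0\,\rho^2\log^6N. \tag{4.2}$$

The proof uses two lemmas about the following kind of partition.

**Definition 2** *A "wire model" has two components. The first is a finite non-atomic measure $\nu$ on a space of wires, each of which covers a subset of $\mathcal X$. The second is a measurable rule turning each finite set $\omega$ of wires into a partition. We require:*

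*(W1) For $x\ne y$, $S_{xy}(\omega)$ depends only on the wires of $\omega$ that cover $x$ or $y$. It vanishes unless some wire covers both.*

*The random partition is obtained by taking $\omega$ to be a Poisson process of intensity $\nu$.*

*Let $\nu(x_0,\dots,x_q)$ be the measure of the wires that cover all of $x_0,\dots,x_q$. The model has "overlap $K$", where $K\ge1$, if*

*(W2) $\displaystyle\sum_{x_1,\dots,x_q\in\mathcal X}\nu(x_0,\dots,x_q)^2\le q!\,K^{2q}$ for every $x_0$ and every $q\ge1$.*

**Lemma 1** *Each landscape of Theorem 1 carries a wire model that satisfies (i) and has overlap $K\lesssim\log^3N$.*

For the second lemma, let $p$ range over ordered pairs of distinct voxels. Introduce formal variables $T_p$, and set

$$\langle\Phi\rangle=\frac{\mathbf E[\Phi\,e^{T\cdot S}]}{\mathbf E[e^{T\cdot S}]},\qquad T\cdot S=\sum_pT_pS_p .$$

**Lemma 2** *In a wire model with overlap $K$, fix a voxel $o$. There are arrays $a_d$ such that, for $y\ne o$,*

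$$\langle S_{oy}\rangle=\sum_{d\ge0}\ \sum_{p_1,\dots,p_d}a_d(y,p_1,\dots,p_d)\,T_{p_1}\cdots T_{p_d},
\qquad \|a_d\|\le K(700K^2)^d .$$

*The norm is the Euclidean norm over all arguments, including $y$.*

### 4.1 Filling the landscape with wires

**Proof of Lemma 1:** Set

$$L=\lceil48\log N\rceil,\qquad M=4L,\qquad \ell=\lceil m/(4M)\rceil,\qquad J=\lceil\log_2(\ell+2)\rceil .$$

Then $m\le4M\ell\le2m$. We first work on a *tile* of width $M\ell$, height $2M\ell$ and two slices.

*Blocks and bars.* Cut the width into bands $t=1,\dots,\ell$ of $M$ columns each. Cut the height into levels $j=0,\dots,\ell-1$ of $2M$ rows each. We define two kinds of blocks, ignoring any part that falls outside the tile.

- For $0\le t\le\ell$, the block $H(t,j)$ lies in slice 1. It consists of the rows of level $j$ that have the parity of $t$, restricted to bands $t$ and $t+1$. These $M$ row segments are its *bars*.
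- For $1\le t\le\ell$ and $0\le b\le\ell$ with $b\equiv t\pmod 2$, the block $V(t,b)$ lies in slice 2. It is the part of band $t$ in levels $b-1$ and $b$. Its $M$ column segments are its bars.

The blocks partition the tile. We call $t$ the *index* of a block and of its voxels.

*Wires.* Let the $\xi_{k,a}$ be independent and uniform on $[-1,1]$. Independently, let $z(0)$ be uniform on $[0,2\ell)$. For $0\le t\le\ell+1$, put

$$z(t)=z(0)+\frac1{4J}\sum_{u=0}^{t-1}\sum_{k=0}^{J-1}\xi_{k,\lfloor u/2^k\rfloor},\qquad h(t)=\operatorname{dist}(z(t),2\ell\mathbf Z).$$

Each $h(t)$ is uniform on $[0,\ell]$, and $|h(t+1)-h(t)|\le1/4$.

Let $b_t$ be the integer of the parity of $t$ for which $h(t)\in[b_t-1,b_t+1)$. The difference $b_{t+1}-b_t$ is odd and smaller than 3 in absolute value, so it equals $\pm1$. Put $j_t=\min(b_t,b_{t+1})$. The wire $h$ covers the chain of blocks

$$H(0,j_0),\ V(1,b_1),\ H(1,j_1),\ \dots,\ V(\ell,b_\ell),\ H(\ell,j_\ell).$$

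For two consecutive blocks of this chain, every bar of one crosses every bar of the other. At the crossing, the two bars contain voxels that are neighbors across the slices.

Let $\nu$ be $L\ell$ times the law of $h$.

*The partition.* In each block, sort the wires of $\omega$ that cover it lexicographically, and deal the $M$ bars to them cyclically. The voxels dealt to one wire form a cluster. The voxels of a block covered by no wire are singletons. This rule satisfies (W1).

A wire covers a given block of index $t$ only if $h(t)$ lies in a given interval of length 2. It covers $V(t,b)$ with probability at least $1/\ell$. It covers $H(t,j)$ whenever $h(t)\in[j+\frac14,j+\frac34)$. The number of wires covering a block is therefore Poisson, with mean between $L/2$ and $2L$.

By Chernoff's bounds, all these numbers lie in $[L/4,4L]$, except with probability at most

$$N(e^{-L/16}+e^{-2L/3})\le2N^{-2}.$$

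This bound allows for all the tiles used below, which have at most $N$ blocks in total.

On this event, each wire receives between 1 and 16 bars in every block of its chain. Its cluster is then connected. One bar per block amounts to between $4M\ell$ and $6M\ell$ voxels. The cluster size thus lies in $[4M\ell,96M\ell]\subset[m,48m]$.

*Overlap.* Let $t<t'$ and $g=t'-t$. The integer interval $[t,t')$ contains a dyadic interval of length $2^k\ge g/4$. The corresponding variable $\xi_{k,a}$ does not affect $z(0),\dots,z(t)$. Given all the other variables, $z(t')$ is uniform on an interval whose length is between $g/(8J)$ and $\ell$.

Hence, given $h(0),\dots,h(t)$, the probability that $h(t')$ lies in a given interval of length 2 is at most

$$\psi(g):=32J/g .$$

Put $\psi(0)=1$ and $\Psi=\sum_{g=0}^\ell\psi(g)\lesssim J^2$. Sort the indices of $x_0,\dots,x_q$, and let $g_1,\dots,g_q$ be the successive gaps. Conditioning in increasing order of index gives

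$$\nu(x_0,\dots,x_q)\le2L\prod_{a=1}^q\psi(g_a). \tag{4.3}$$

A wire covers at most $6M^2$ voxels of each index. So, if the indices of $x_1,\dots,x_q$ are prescribed,

$$\sum\nu(x_0,\dots,x_q)\le\nu(x_0)(6M^2)^q\le2L(6M^2)^q. \tag{4.4}$$

Given $x_0$, the indices are determined by their ordering and their gaps. Multiplying (4.3) by (4.4) and summing over the indices, we get

$$\sum_{x_1,\dots,x_q}\nu(x_0,\dots,x_q)^2\le4L^2(6M^2\Psi)^q(q+1)!\le q!\,(48L^2M^2\Psi)^q .$$

This is (W2) with $K^2\lesssim\log^6N$.

*From tiles to the landscape.* We map $\mathcal X$ onto a disjoint union of tiles. The fibres will be connected and have at most 8 voxels, and the fibres of neighbors will touch.

A side of length at least $w$ can be cut into intervals with lengths in $[w,2w)$. Each such interval maps monotonically onto $\{1,\dots,w\}$ with fibres of size 1 or 2. For a box, we do this in all three directions.

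For a rectangle with the 8-neighborhood, we first map it in this way onto rectangles of size $2M\ell\times4M\ell$, and cut these into $2\times2$ squares. We send the diagonal of each square to a voxel of slice 1, and its antidiagonal to the facing voxel of slice 2. Both pairs are 8-connected, and they touch each other. Each also touches the pair of the same type in the four adjacent squares.

Take independent wires in the tiles, and pull back covering and ownership. Voxels without an owner remain singletons. Connectivity and (W1) are preserved. Cluster sizes and $K^2$ are multiplied by at most 8. □

### 4.2 The resampling expansion

**Proof of Lemma 2:** We derive an exact formula for the coefficients, and then bound each term by a sum over trees of wires.

*One resampling step.* For $A\subset\mathcal X$, let $\omega_A$ be the set of wires of $\omega$ that meet $A$. Let $\Phi$ be a bounded function of $W=\omega_A$.

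Form $\omega'$ by replacing $W$ with an independent copy, and put $S'=S(\omega')$. Then $\omega'$ has the law of $\omega$ and is independent of $W$. Write $e^{T\cdot S}=e^{T\cdot(S-S')}e^{T\cdot S'}$ and expand the first factor. This gives

$$\langle\Phi\rangle=\mathbf E\Phi+\sum_{k\ge1}\frac1{k!}\sum_{p_1,\dots,p_k}T_{p_1}\cdots T_{p_k}\,\langle\Phi'_{p_1,\dots,p_k}\rangle, \tag{4.5}$$

where

$$\Phi'_{p_1,\dots,p_k}(\omega')=\mathbf E\Big[\Phi(W)\prod_{a=1}^k(S-S')_{p_a}\ \Big|\ \omega'\Big].$$

The configuration $\omega$ consists of $W$ and the wires of $\omega'$ that miss $A$. By (W1), $\Phi'$ therefore depends only on $\omega'_{A'}$, where $A'$ is the set of voxels in $p_1,\dots,p_k$. So (4.5) can be applied again, with $A'$ in place of $A$.

*Iteration.* Start from $\Phi=S_{oy}$. Every application of (4.5) raises the degree of the remainder, so the iteration is a valid identity of formal series.

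To state the result, take a composition $d=k_1+\dots+k_r$ into positive integers. Cut $p_1,\dots,p_d$ into consecutive *generations* of these sizes. Generation 0 is the single pair $(o,y)$, and $k_0=1$. Let $A_j$ be the set of voxels in generation $j$.

Let $W_0,\dots,W_r$ be independent, with $W_j$ distributed as $\omega_{A_j}$. For a pair $p$ of generation $j\ge1$, put

$$\delta_p=S_p\big(W_{j-1}\cup\{\gamma\in W_j:\gamma\text{ misses }A_{j-1}\}\big)-S_p(W_j).$$

We obtain

$$a_d=\sum_{k_1+\dots+k_r=d}\frac{e_{k_1,\dots,k_r}}{k_1!\cdots k_r!},\qquad
e_{k_1,\dots,k_r}=\mathbf E\Big[S_{oy}(W_0)\prod_{a=1}^d\delta_{p_a}\Big]. \tag{4.6}$$

Fix the composition and write $e$ for the corresponding array. The integrand in (4.6) has absolute value at most 1.

Suppose that the integrand is nonzero. Then some wire of $W_0$ covers $o$ and $y$. Moreover, for each pair $p$ of generation $j\ge1$, the set $W_{j-1}\cup W_j$ contains

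- a *carrier*, which covers both voxels of $p$;
- a *link*, which meets $A_{j-1}$ and covers at least one voxel of $p$.

Without a carrier, both terms of $\delta_p$ vanish. Without a link, the two configurations in $\delta_p$ have the same wires through the voxels of $p$, so the two terms are equal.

*Patterns.* Call the $2d+2$ voxel arguments of $(o,y),p_1,\dots,p_d$ *slots*. Different slots may hold the same voxel.

We build a list of distinct wires. Each listed wire has a *source* $j$, meaning that it belongs to $W_j$. It also has a *root* slot and a nonempty set of *child* slots, and it covers its root and its children.

We begin with a wire of source 0, root $o$ and child $y$. We then process the pairs in order, choosing a carrier and a link for each. For a pair of generation $j$ there are three cases.

- **(a)** The carrier is already listed. We give it both slots of the pair as new children.
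- **(b)** The carrier is not listed and equals the link. We list it with a root in generation $j-1$ and both slots as children.
- **(c)** The carrier is not listed and differs from the link. We make a slot covered by the link a child of the link. If the link is not yet listed, we first list it with a root in generation $j-1$. We then list the carrier, with that slot as root and the other slot as child.

A *pattern* records only the sources, roots and children of such a list. The set of possible patterns depends on the composition and not on the voxels. Every slot other than $o$ is the child of exactly one wire. Every root is either $o$ or a child of an earlier wire.

For a Poisson process, the expected number of ordered tuples of distinct points in a product of sets is the product of their intensities. This is the multivariate Mecke formula [Last and Penrose, 2017]. Applying it to the independent $W_j$ gives

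$$|e(y,p_1,\dots,p_d)|\le\sum_{\text{patterns}}\ \prod_{w}\nu(\text{root of }w,\ \text{children of }w).$$

For one pattern, square the product and sum over all slots except $o$, treating the wires from last to first. When the turn of $w$ comes, its children appear in no other remaining factor. So (W2) applies to them.

Let $q_w$ be the number of children of $w$. Since $\sum_wq_w=2d+1$, the triangle inequality gives

$$\|e\|\le K^{2d+1}\sum_{\text{patterns}}\prod_w\sqrt{q_w!}. \tag{4.7}$$

*Counting patterns.* Consider a pair of generation $j$, and put $\sigma=2(k_{j-1}+k_j)$.

Only listed wires of source $j-1$ or $j$ can be reused. Their current children lie in generations $j-1$ and $j$. Their current numbers of children $q$ are therefore at least 1 and sum to at most $\sigma$. A new wire has 2 possible sources, and there are at most $\sigma$ slots in generation $j-1$.

We sum, over all ways of processing the pair, the factor by which $\prod_w\sqrt{q_w!}$ is multiplied.

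- Case (a) contributes at most $\sum\sqrt{(q+1)(q+2)}\le3\sigma$.
- Case (b) contributes at most $2\sqrt2\,\sigma\le3\sigma$.
- In case (c), a listed link contributes at most $\sum\sqrt{q+1}\le2\sigma$, and a new link at most $2\sigma$. There are 2 choices of slot and 2 sources for the carrier. The total is at most $16\sigma$.

The three cases sum to at most $22\sigma=44(k_{j-1}+k_j)$. We use $x^k/k!\le\exp(x)$ and $\sum_{j=1}^r(k_{j-1}+k_j)\le2d$ in (4.7):

$$\frac{\|e\|}{k_1!\cdots k_r!}\le K^{2d+1}44^d\prod_{j=1}^r\frac{(k_{j-1}+k_j)^{k_j}}{k_j!}\le K^{2d+1}44^d\exp(2d).$$

There are at most $2^d$ compositions, and $88\exp(2)<700$. □

### 4.3 From the expansion to the risk

**Proof of Theorem 1:** Take the wire model of Lemma 1, which gives (i).

*The cumulant bound.* We recall the argument of [Schramm and Wein, 2022]. For a polynomial $P=\sum_\alpha P_\alpha u^\alpha$, put $\|P\|_*^2=\sum_\alpha\alpha!\,P_\alpha^2$. Write $i=(i^x)_x$. For a target $\theta$ equal to $S_{oy}$ or $i^o_j$, define

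$$\kappa^\theta(u)=\frac{\mathbf E[\theta\,e^{u\cdot i}]}{\mathbf E[e^{u\cdot i}]}=\sum_\alpha\kappa_\alpha u^\alpha .$$

Let $f$ have degree at most $D$, and put $g(v)=\mathbf Ef(v+\eta)$. The Hermite expansion in $\eta$ and Jensen's inequality give

$$\mathbf Ef(I)^2=\sum_\alpha\frac{\mathbf E[(\partial^\alpha g(i))^2]}{\alpha!}\ge\sum_\alpha\frac{(\mathbf E\,\partial^\alpha g(i))^2}{\alpha!}.$$

We also have

$$\mathbf E[\theta f(I)]=\mathbf E[\theta g(i)]=\sum_{|\alpha|\le D}\kappa_\alpha\,\mathbf E\,\partial^\alpha g(i).$$

For a monomial $g$, the last identity follows by comparing coefficients in $\mathbf E[\theta e^{u\cdot i}]=\kappa^\theta(u)\,\mathbf E[e^{u\cdot i}]$. The general case follows by linearity.

Let $\kappa^\theta_{\le D}$ be the truncation at degree $D$. By Cauchy–Schwarz, $|\mathbf E[\theta f]|\le\|\kappa^\theta_{\le D}\|_*(\mathbf Ef^2)^{1/2}$. Hence

$$\mathbf E(f(I)-\theta)^2\ge\mathbf E\theta^2-\|\kappa^\theta_{\le D}\|_*^2. \tag{4.8}$$

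*Integrating out the curves.* Write $u=(u_x)$ with $u_x\in\mathbf R^n$, and substitute $T_{xy}=\frac\rho2\,u_x\cdot u_y$. Under Assumption 2,

$$\mathbf E[e^{u\cdot i}\mid S]=\exp\Big(\frac\rho2\sum_x\|u_x\|^2+T\cdot S\Big).$$

It follows that

$$\kappa^{S_{oy}}=\langle S_{oy}\rangle,\qquad
\kappa^{i^o_j}=\rho\,u_{o,j}+\rho\sum_{y\ne o}u_{y,j}\langle S_{oy}\rangle. \tag{4.9}$$

*Separating space and time.* Suppose that a homogeneous polynomial of degree $k$ has a coefficient tensor $E$, not necessarily symmetric. Its squared norm is $\sum_{\pi}E\cdot\pi E$, where $\pi$ runs over the permutations of the $k$ indices.

In (4.9), the tensors have the form $a\otimes\beta$, where $a$ carries the voxel indices and $\beta\ge0$ carries the time indices. So the squared norm is at most

$$\|a\|^2\sum_\pi\beta\cdot\pi\beta .$$

The last sum is the squared $*$-norm of the polynomial in $v\in\mathbf R^n$ with tensor $\beta$. For the terms of order $d$ in $T$, this polynomial is $\|v\|^{2d}$ or $v_j\|v\|^{2d}$.

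For $\|\cdot\|_*$, the adjoint of multiplication by $\|v\|^2$ is the Laplacian. Induction on $d$ then shows that the two squared norms are

$$\prod_{k=1}^d2k(n+2k-2)\qquad\text{and}\qquad\prod_{k=1}^d2k(n+2k).$$

When $2d\le D$, both are at most $(D(n+D))^d$.

*Conclusion.* Put $\zeta=350^2K^4\rho^2D(n+D)$. Since $\Delta\ge1$, we have $D\le\tau\le n$. Also $n\rho^2=1/\tau$. Thus

$$\zeta\le2\cdot350^2K^4D/\tau\le1/2.$$

Homogeneous parts of different degrees are orthogonal, so Lemma 2 gives

$$\sum_{y\ne o}\|\kappa^{S_{oy}}_{\le D}\|_*^2\le K^2\sum_{d\ge0}\zeta^d\le2K^2,\qquad
\|\kappa^{i^o_j}_{\le D}\|_*^2\le\rho^2(1+2K^2).$$

Finally, $\sum_{y\ne o}\mathbf ES_{oy}^2=\mathbf E|C(o)|-1$, $\mathbf E(i^o_j)^2=\rho$, and $1+2K^2\le c_0\log^6N$. Inequality (4.8) now gives (4.1) and (4.2). □

## 5 Recovery from seeds

In this section, we show that the dependence on $\tau$ in Theorem 1 is optimal. A *seed* is a connected set of $s$ voxels, where

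$$s=\lceil c_0\tau\log N\rceil .$$

We assume $s\le N$ and use two elementary devices.

*Independent copies.* Draw independent $\mathcal N(0,k\,\mathrm{Id}_n)$ vectors $g_1,\dots,g_k$ at each voxel, with mean $\bar g$. Given the curves, the vectors $I^x_a=I^x+g_a-\bar g$ are independent $\mathcal N(i^x,k\,\mathrm{Id}_n)$. We write $\bar I^B_a$ and $\bar i^B$ for averages over a set $B$.

*Histories.* Start by accepting $o$. Repeatedly take the first unexamined neighbor of the accepted set, in a fixed order, and either accept or reject it. A *history* is a run that stops on reaching $s$ accepted voxels. It examines at most $26s$ voxels besides $o$ and is determined by its decisions. There are thus at most $2^{26s}$ histories from $o$, and at most $N2^{26s}$ seeds in $\mathcal X$.

### 5.1 A matching polynomial

Let $\theta_o=1$ if $o$ lies in a seed contained in $C(o)$, and $\theta_o=0$ otherwise.

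**Theorem 2 - Slightly higher degrees succeed -** *Under Assumption 2, suppose that $\tau\ge1$ and $\Delta^2\ge c_0\log^2N$. For all $o,y$, there is a polynomial $f_y$ of degree $O(\tau\log^2N)$ such that, for every partition,*

$$\mathbf E(f_y(I)-\theta_oS_{oy})^2\le N^{-2}.$$

**Proof of Theorem 2:** Put $\varepsilon=N^{-400}$. Let $\chi$ be the polynomial of degree at most $r$ that equals

$$\mathbf P\big(\mathrm{Bin}(r,(x+2)/4)\ge0.675\,r\big)\qquad\text{for }x\in[-2,2].$$

By Hoeffding's inequality, we can take $r\lesssim\log N$, independently of $c_0$, so that $\chi\le\varepsilon/2$ on $[-2,0.6]$ and $1-\chi\le\varepsilon/2$ on $[0.8,2]$. The binomial expansion shows that $|\chi(x)|$ and $|1-\chi(x)|$ are at most $\max(1,|x|/2)^r$ for all real $x$.

Take three copies of the data. For a history with accepted set $B$ and rejected set $B'$, define

$$Z^x_a=\frac{I^x_a\cdot\bar I_1^B}{\Delta^2}\quad(a=2,3),\qquad
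P=\chi(Z_3^y)\prod_{x\in B}\chi(Z^x_2)\prod_{x\in B'}\big(1-\chi(Z^x_2)\big).$$

Let $f_y$ be the sum of $P$ over all histories, averaged over the auxiliary noise. Its degree is $O(rs)$. By Jensen's inequality, it is enough to bound the error before averaging.

*A good event for each history.* Put $\pi_x=|B\cap C(x)|/s$. Let $\mathcal G$ be the event that

$$\|\bar I^B_1\|^2\le2(\Delta^2+3n/s)\quad\text{and}\quad|i^x\cdot\bar I^B_1/\Delta^2-\pi_x|\le1/20\ \text{ for all }x.$$

The coordinate pairs of $(i^x,\bar I_1^B)$ are independent centered Gaussian vectors. Their variances are $\rho$ and at most $\rho+3/s$, and their covariance is $\rho\pi_x$. Bernstein's inequality gives, for an absolute $c>0$,

$$\mathbf P(\mathcal G^c)\le3N\exp(-c\min(n,s\Delta^2)).$$

Our hypotheses imply $\min(n,s\Delta^2)\ge\frac12c_0\,s\log^2N$.

Each $Z^x_a$ is a quadratic polynomial in Gaussian variables with bounded second moment. Its $L^q$ norm is therefore $O(q)$. Hölder's inequality gives $\|P\|_{L^4}\le\exp(O(s\log^2N))$, with a constant independent of $c_0$. For large $c_0$, the sum of $\|P\mathbf 1_{\mathcal G^c}\|_{L^2}$ over all histories is thus at most $N^{-10}$. Likewise $\mathbf P(\mathcal G^c)^{1/2}\le N^{-10}$.

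*On the good event.* Condition on the curves and the first copy. The variables $Z^x_a$ in $P$ are then independent Gaussians. Their means are within $1/20$ of $\pi_x$, and their variance is at most

$$6/\Delta^2+18\tau/s\le24/(c_0\log N).$$

Gaussian tails and the growth bound on $\chi$ give the following conditional $L^2$ bounds when $c_0$ is large.

- Every factor has norm at most $1+\varepsilon$.
- If $\pi_x\le1/2$, then $\chi(Z^x_a)$ has norm at most $\varepsilon$.
- If $\pi_x\ge0.9$, then $1-\chi(Z^x_a)$ has norm at most $\varepsilon$.

Suppose first that no cluster holds $90\%$ of $B$. Then at least $s/10$ voxels of $B$ have $\pi_x\le1/2$. Such histories contribute at most $2\cdot2^{26s}\varepsilon^{s/10}\le N^{-10}$ in total.

Suppose next that a cluster $C$ holds $90\%$ of $B$. Let $k=|B\setminus C|+|B'\cap C|$ be the number of mistakes relative to $C$. Then $P$ has conditional norm at most $2\varepsilon^k$. Given $C$, a history is determined by the positions of its mistakes, so at most $(27s)^k$ histories have $k$ mistakes. Summing over $C$ and $k\ge1$ gives at most $N^{-10}$.

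A history with $k=0$ exists exactly when $C=C(o)$ and $\theta_o=1$, and it is then unique. For this history, $P-S_{oy}$ has conditional norm at most $2(27s+1)\varepsilon\le N^{-10}$. The triangle inequality completes the proof. □

### 5.2 Algorithm

The following procedure has a local step and a global step, as HiSET does. It uses four copies of the data.

**Input** The data, $s$ and $\Delta$.

**Initialization** Set $U=\mathcal X$. Compute $Q(B)=\bar I_1^B\cdot\bar I_2^B$ for every seed $B$.

**Iterations** At most $N$ times, and while $U$ contains a seed:

1. *Local step.* Choose a seed $B\subset U$ that maximizes $Q$.
2. *Global step.* Output $\{x\in U:\ I_3^x\cdot\bar I_4^B\ge Q(B)-\Delta^2/4\}$ and remove this set from $U$.

**Theorem 3 - Exact recovery -** *Suppose that $\Delta^2\ge c_0\log N$ and that every cluster contains a seed. Suppose that the curves are fixed, at mutual distance at least $\Delta$, and of norm at most $2\Delta^2/\sqrt{c_0\log N}$. Then the algorithm returns the exact partition with probability at least $1-1/N$. It uses $nN^{O(1+\tau)}$ arithmetic operations.*

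**Proof of Theorem 3:** Put $\epsilon=\Delta^2/100$. For independent standard Gaussian vectors $g,g'$ in $\mathbf R^n$, we have $|g\cdot g'|\lesssim\sqrt{nv}+v$ with probability at least $1-2e^{-v}$.

Apply this bound, and the Gaussian tail bound for the linear terms, with $v\asymp s+\log N$. With probability at least $1-1/(2N)$, every seed satisfies

$$\big|Q(B)-\|\bar i^B\|^2\big|\lesssim\max_C\|\mu_C\|\sqrt{\log N}+\sqrt{n\log N/s}+\log N. \tag{5.1}$$

For large $c_0$, this error is at most $\epsilon$. We work on this event.

Suppose that $U$ is a nonempty union of clusters, and put $\lambda=\max_{x\in U}\|i^x\|^2$. Every cluster contains a seed, so the chosen $B$ satisfies $\lambda-2\epsilon\le\|\bar i^B\|^2\le\lambda$. For $x\in U$, set

$$G(x)=(\lambda-\|i^x\|^2)+\|i^x-\bar i^B\|^2 .$$

Both terms are nonnegative. The average of $G$ over $B$ is $\lambda-\|\bar i^B\|^2\le2\epsilon$. Hence $G\le2\epsilon$ on some cluster $C$. By separation, $G\ge(\Delta-\sqrt{2\epsilon})^2\ge0.7\Delta^2$ on $U\setminus C$.

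Now

$$\|\bar i^B\|^2-i^x\cdot\bar i^B=\tfrac12\big(G(x)-(\lambda-\|\bar i^B\|^2)\big).$$

This is at most $\epsilon$ on $C$ and at least $0.34\Delta^2$ on $U\setminus C$. The global step therefore outputs exactly $C$, provided that

$$|I_3^x\cdot\bar I_4^B-i^x\cdot\bar i^B|\le\epsilon\quad\text{for all }x. \tag{5.2}$$

Consider the ideal run that removes $C$ at each iteration. Its seeds depend only on the first two copies, and there are at most $N$ of them. Conditionally on these copies, the same tail bounds with $v\asymp\log N$ control the error in (5.2) by the right side of (5.1). They do so for all these seeds and all $x$, with probability at least $1-1/(2N)$. By induction, the actual run then equals the ideal run.

The running time follows from the bound $N2^{26s}$ on the number of seeds. □

### 5.3 The statistical limit

The next statement is the connected counterpart of Theorem 4 in [Even et al., 2024]. It shows that the seed size in Theorem 3 has the right order.

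**Proposition 1** *Let $\mathcal X$ and $m$ be as in Theorem 1. Under Assumption 2, suppose that $\min(\Delta^2,m/\tau)\le(\log N)/c_0$. Then there is a random partition into connected clusters, of sizes between $m$ and $2m+2$, that no procedure recovers exactly with probability above $1/2$.*

**Proof of Proposition 1:** Cut a Hamiltonian path of $\mathcal X$ into $\lfloor N/(m+1)\rfloor$ runs, of lengths between $m+1$ and $2m+1$. An alternative to this base partition moves the last voxel of one run to the next run. There are at least $\sqrt N$ alternatives, and we draw one uniformly.

The voxels other than the moved one have the same joint law under the base partition and under the alternative. Suppose that a cluster contains $k$ of these voxels. Given them, each coordinate of a further voxel of that cluster is Gaussian with variance $1+\rho-w_k\in[1,2]$. Its conditional mean has variance

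$$w_k=\frac{k\rho^2}{1+k\rho}.$$

The Gaussian formula for the Kullback–Leibler divergence bounds the divergence from the alternative to the base by

$$n(w_k+w_{k'})\le6\min(\Delta^2,m/\tau),$$

where $k,k'\le3m$ refer to the two runs involved. Fano's inequality concludes. □

### 5.4 The least successful degree

**Corollary 1** *Let $\mathcal X$ be $m$-crossable. Under Assumption 2, suppose that*

$$\Delta^2\ge c_0\log^2N,\qquad c_0\log^{12}N\le\tau\le\frac m{c_0\log N}.$$

*For the random partition of Theorem 1 and every voxel $o$:*

1. *$R_D(o)\ge1-2c_0(\log^6N)/m$ whenever $D\le\tau/(c_0\log^{12}N)$;*
2. *$R_D(o)\le6/N$ for some $D=O(\tau\log^2N)$;*
3. *the algorithm recovers the partition with probability $1-O(1/N)$, in time $nN^{O(\tau)}$.*

**Proof of Corollary 1:** The first claim is (4.1), since $\mathbf E|C(o)|\ge m/2$.

As $s\le m$, Theorem 1(i) gives $\mathbf P(\theta_o=0)\le2N^{-2}$. By Theorem 2, the total squared error is then at most $2N(N^{-2}+2N^{-2})$. This proves the second claim.

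Finally, $n=\tau\Delta^4\ge c_0\log N$. With probability $1-O(1/N)$, the Gaussian curves thus have norms at most $2\Delta$ and mutual distances at least $\Delta$. Theorem 3 applies. □

## 6 Interpretation and generalization

### 6.1 SNR improvement

If $G$ voxels are known to share the curve of $o$, pooling them estimates each coordinate with Bayes risk $\rho/(1+G\rho)$. In the regime of Corollary 1, we have $\rho\le1/\tau$. Inequality (4.2) then says that low-degree estimators do no better than this risk with $G=2c_0\log^6N$. Exact segmentation provides $G\ge m$.

For example, take $m\asymp\sqrt N$, $n\asymp N^{1/4}$ and $\Delta^2=N^{1/20}$, so that $\tau\asymp N^{3/20}$. Averaging over the true regions makes the relative error on the curves tend to 0. Every polynomial of degree at most $N^{0.14}$ has relative error at least $1-o(1)$.

### 6.2 Thick regions and other landscapes

The hard regions need not be one voxel thick. Replace each voxel of a tile with an $r\times r\times r$ cube. As in the last step of Lemma 1, this multiplies $K^2$ by $r^3$. The proof of Theorem 1 then applies to degrees up to $\tau/(c_0r^6\log^{12}N)$, with $r^3\log^6N$ in place of $\log^6N$ in (4.1) and (4.2). Such estimators pool little more than the cube around each voxel, however long the region is.

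Lemma 2 and Section 4.3 use no geometry. They apply on any finite landscape that carries a wire model with small overlap.

## Conclusion

Connectivity and complete coverage do not remove the low-degree barrier to segmentation when regions can cross. For Gaussian curves, on grids whose slices have sides at least $2m$, and in the range of Corollary 1, the degree required in the worst case is $n/\Delta^4$ up to logarithmic factors. Two slices, or diagonal neighbors in a single slice, are enough for this.

Within the polynomial model, the separation $\Delta^2\approx\sqrt n$ needed by voxel-by-voxel tests is therefore also needed, up to logarithms, by every estimator of polylogarithmic degree. A better guarantee must use more than the size and connectivity of the regions, for instance their thickness.
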